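# A SHORT PROOF OF EXACT OPTIMAL VERIFICATION FOR IID AND STRATIFIED DRAFTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact samplers with near-linear preprocessing attain the optimal acceptance probability of multi-draft speculative decoding, for both independent and identically distributed (IID) and stratified proposals (Anonymous, 2026). We give a short, elementary proof of both results. In each case the verifier draws one random score per candidate, selects the best score, and applies the usual correction. For IID proposals, one exchange lemma yields the sampler together with a certificate of optimality. For stratified proposals, we obtain the score distributions by merging overlapping intervals on a line and then apply the same lemma. The proof uses no flow duality, submodularity, or recursion over groups of candidates. It retains the guarantees on work, parallel span, storage, and polynomial bit complexity. For $n$ stratified candidates, it improves the preprocessing work and span bounds by a factor of order $\log^2 n$.

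## 1 INTRODUCTION

In speculative decoding, a small model proposes tokens and a verifier turns them into an exact sample from a large model (Leviathan et al., 2023; Chen et al., 2023). With several proposals at one position, the verifier should output one of them as often as possible (Sun et al., 2023). Anonymous (2026) constructs optimal verifiers with near-linear preprocessing for IID proposals (their Theorem 1) and for equal-mass stratified proposals (their Theorem 3). The second optimum is never below the first.

Both proofs first compute an optimal law for the selected candidate, then check it against every subset constraint, and finally realize it. In the stratified case this is repeated on a binary tree, using conditional principal curves, balanced bases, and a compression lemma. Each node passes new rational targets to its children, so bounding their lengths takes three further lemmas. How much of this is needed?

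We build the sampler directly and read off one set of tokens that accounts for all of its failures. This set proves optimality, and no subset constraints have to be checked.

**Our contributions.**

- **IID attainment from one lemma.** Adding an offset to a known exchange argument removes the need for max-flow, prefix reduction, and envelope feasibility (Theorem 1).
- **Stratified attainment without recursion.** One scalar inequality splits each boundary token, and one pass of interval merging produces all score distributions (Theorem 2).
- **Smaller costs.** Every factor of $\log n$ in the stratified bounds disappears. Polynomial bit complexity follows from a count of formula sizes.

## 2 OPTIMALITY FROM A SINGLE SET

Let $p,q$ be the target and draft laws on $E=[V]$, and let $E_0=\{i:q_i=0\}$. Candidates $X_1,\dots,X_n$ have joint law $\mathcal Q$ and form the set $C$. A verifier sees them and outputs $Y$. It is *exact* if $Y\sim p$. Write $\alpha^*(p,\mathcal Q)$ for the largest value of $\mathbb P(Y\in C)$ among exact verifiers, and put $c(S)=\mathbb P(C\cap S\ne\varnothing)$. Every exact verifier and every $S\subseteq E$ satisfy

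$$\mathbb P(Y\notin C)\ \ge\ \mathbb P(Y\in S,\ C\cap S=\varnothing)\ \ge\ p(S)-c(S).\tag{1}$$

This is the only bound on competing verifiers that we use.

Following Khisti et al. (2025), we select and then correct. A *score verifier* works as follows.

1. For each $r$, draw a score $J_r\in\{1,2,\dots,\infty\}$ given $X_r$, using a finite precomputed table and fresh randomness.
2. Let $Z$ be the first candidate with the least finite score. Abstain if all scores are infinite.
3. With $\rho_i=\mathbb P(Z=i)$, keep $Z$ with probability $\min(1,p_Z/\rho_Z)$. After a rejection or an abstention, draw $Y$ in proportion to $(p-\rho)_+$.

Such a verifier is exact. Let $E_1$ be a set of tokens that belong to $C$ almost surely. By Lemma 4, the verifier is optimal as soon as one set $S$ satisfies

$$\sum_{i\notin E_1}(p_i-\rho_i)_+\ \le\ p(S)-c(S).\tag{2}$$

We call such a set a *certificate*.

## 3 REACHING THE IID CEILING

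Number the support of $q$ as $1,\dots,m$ so that $x_i=p_i/q_i$ is nonincreasing. For $0\le j\le m$, put

$$R_j=1-\sum_{i\le j}q_i,\qquad S_j=E_0\cup\{1,\dots,j\},\qquad D_{\rm iid}=\max_j\{p(S_j)-1+R_j^n\}.\tag{3}$$

**Theorem 1 (IID attainment).** *For rational $p,q$ and every $n\ge1$, there is a score verifier with $Y\sim p$ and*

$$\mathbb P(Y\in C)=\alpha^*(p,q^{\otimes n})=1-D_{\rm iid}.$$

*It is prepared in $O(V[\log(V+1)+\log(n+1)])$ arithmetic operations and $O(V)$ storage, and each output takes $O(n\log(V+1))$ operations. All its probabilities are rational. Its bit complexity is polynomial in $n$ and the input length.*

**Exchanging scores.** If each candidate used its own index as its score, token $j$ would be selected with probability $q_jg_j$, where

$$g_j=(R_{j-1}^n-R_j^n)/q_j.\tag{4}$$

Token $j$ has a surplus if $g_j>x_j$ and a shortfall if $g_j<x_j$. A token can pass its surplus to a later token by occasionally trading scores with it. Lemma 5 arranges the trades so that the remaining shortfall is at most the largest net shortfall of a prefix. That prefix, together with $E_0$, is a certificate. Appendix A contains the proof.

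**Algorithm 1** Preparing the IID verifier

1. Sort the support of $q$ and compute $g$ from Equation (4).
2. Couple a token of law $q$ to a score of law $q$ by Lemma 5.
3. Use the conditional law of the score as the table for every candidate.

## 4 REACHING THE STRATIFIED CEILING

### 4.1 The proposal law and its optimum

The law $\mathcal Q_{\rm strat}$ of Anonymous (2026) lays the tokens along $[0,1)$ as consecutive intervals of lengths $q_i$, in any fixed order. It cuts $[0,1)$ into $n$ equal strata. Let $a_{ri}$ be the fraction of stratum $r$ occupied by token $i$. The candidates $X_r\sim a_r$ are independent, so

$$c(S)=1-\prod_{r=1}^n(1-a_r(S)).\tag{5}$$

The candidates are shuffled to give each slot the marginal $q$. Their stratum labels are kept, so we can ignore the shuffle. Put $M=V+n$ and $L=\lceil\log_2(M+1)\rceil$. Fewer than $M$ of the numbers $a_{ri}$ are positive.

**Theorem 2 (Stratified attainment).** *For rational $p,q$, every token order, and every $n\ge1$, there is a score verifier with $Y\sim p$ and*

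$$\mathbb P(Y\in C)=\alpha^*(p,\mathcal Q_{\rm strat})=1-\max_S\{p(S)-c(S)\}.$$

*In the concurrent-read, exclusive-write (CREW) model with exact arithmetic, it is prepared with $O(ML)$ work, $O(L^2)$ span, and $O(M)$ storage. Each output takes $O(nL)$ work and $O(L)$ span with exact rational coins. Its bit complexity is polynomial in $n$ and the input length.*

With $h=\lceil\log_2(n+1)\rceil$, the earlier preprocessing bounds are $O(MLh^2)$ work, $O(L^2h^2)$ span, and $O(Mh)$ storage. The earlier online bounds are $O(nL)$ work and $O(hL)$ span. The comparison with IID follows by the argument of Anonymous (2026, Theorem 2).

**Corollary 3 (Dominance).** $\alpha^*(p,\mathcal Q_{\rm strat})\ge\alpha^*(p,q^{\otimes n})$.

*Proof.* The factors in Equation (5) average to $1-q(S)$, so their product is at most $(1-q(S))^n$. Take a maximizing set in Theorem 2 and apply Equation (1) to it under the IID law. □

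### 4.2 Score distributions from intervals

**Demands and rates.** Let $E_1$ consist of the tokens that fill an entire stratum. These are always proposed. Give token $i$ the *demand* $d_i=0$ if $i\in E_0\cup E_1$, and $d_i=p_i$ otherwise. A token of positive demand meets either one stratum or two adjacent strata. In the latter case we call it *shared*. Each stratum contains at most two shared tokens.

A *split* assigns a *rate* $x_{ri}\ge0$ to each pair with $a_{ri}>0$ so that

$$\sum_r a_{ri}x_{ri}=d_i.\tag{6}$$

Only shared tokens leave any choice.

**Windows.** Let $F_r(x)$ be the $a_r$-mass of the tokens whose rate in stratum $r$ is at most $x$. Each positive rate $x$ occurring in that stratum defines one *window*,

$$I=[\,xF_r(x-),\ xF_r(x)\,],\tag{7}$$

where $x-$ denotes a left limit. The window *carries* the tokens of rate $x$ in stratum $r$, and its length is the sum of their terms $a_{ri}x_{ri}$. Define the *ratio* $\theta(I)$ of an interval as its left endpoint divided by its right endpoint.

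Within a stratum, larger rates give strictly larger left endpoints, and the ratios telescope. Thus, if $\mathcal B$ is an initial segment of the windows of stratum $r$ in decreasing order of rate, and the tokens it carries have $a_r$-mass $u$, then

$$\prod_{I\in\mathcal B}\theta(I)=1-u.\tag{8}$$

**Merging.** Demands add, while the miss probabilities in Equation (5) multiply. Accordingly, for intervals $I,I'\subset[0,\infty)$ of positive length, let $I*I'$ be the unique interval with

$$|I*I'|=|I|+|I'|,\qquad \theta(I*I')=\theta(I)\theta(I').\tag{9}$$

If $I$ and $I'$ intersect, then $I*I'$ contains both. We insert the windows one at a time and merge whenever two intervals intersect. The region newly covered by an insertion supplies scores for that window's stratum.

The certificate will consist of the tokens in the first few merged intervals. We choose the split so that the two windows of each shared token intersect, which ensures that the certificate includes both or neither.

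**Algorithm 2** Preparing the stratified verifier

1. Split each shared token so that its windows intersect (Lemma 6).
2. Sort and merge the windows to obtain a score law for each stratum (Lemma 7).
3. Within each stratum, couple the candidate to its score by Lemma 5.

Appendix B proves optimality, and Appendix C counts the costs.

**An example.** Take $n=2$, $q=(.25,.5,.25)$, and $p=(.6,.3,.1)$. The rates are $(1.2,.4)$ in the first stratum and $(.2,.2)$ in the second. The windows are $[.6,1.2]$ and $[0,.2]$ for the first stratum, and $[0,.2]$ for the second. Merging leaves $[.6,1.2]$ and $[0,.4]$. The resulting selector has $\rho=(.5,.4,.1)$, and $S=\{1\}$ certifies the acceptance probability $.9$.

## 5 RELATED WORK

**Optimal multi-draft verification.** Sun et al. (2023) pose the coupling problem, and Khisti et al. (2025) separate selection from correction. Hu et al. (2025) obtain the subset formula and the value in Equation (3). Thomas & Pal (2026) approximate the optimal IID coupling by convex minimization. Chen et al. (2026) find the best sequential verifier, whose acceptance can fall below the ceiling. The closest work is Anonymous (2026), which contains the only earlier proofs we know of the two attainment theorems. We take from it the stratified law, selection by IID scores, and the idea of dividing a boundary token's target mass.

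**Moment transfers.** The exchange in Lemma 5 and its capacity estimate appear in Lemma 9 of Anonymous (2026), which specializes Jourdain & Margheriti (2020). That lemma assumes a feasible target. Our addition is the offset $\Delta$, which handles every target and produces the certificate. Giving each window its newly covered region is modeled on the successive shadows of Beiglböck & Juillet (2016), here for the measure $dw/w$. The merging loop is a form of pooling adjacent violators (Ayer et al., 1955).

**Reduced-form auctions.** Selecting among independent candidates with prescribed probabilities is a classical auction problem. The right endpoint of a window is the shaded interim probability of Cai et al. (2018). Andreyanov et al. (2026) use its continuous counterpart. Dughmi et al. (2019) implement feasible selection rules by independent random scores, and Alaei et al. (2013) adjust allocation rules by resampling each agent separately. These ideas inform our construction, but the proofs invoke none of these results.

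## 6 LIMITATIONS

The earlier theorems are stated for particular algorithms. We prove their guarantees for different verifiers, which we have not implemented or timed. The span bounds count arithmetic operations, and we do not optimize the degree of the polynomial bit bound. Lemma 6 uses the interval structure of the strata, so the proof does not cover arbitrary independent drafts with overlapping supports.

## 7 CONCLUSION

One round of independent scores attains both acceptance ceilings. Score exchanges alone settle the IID case. The stratified case also needs a split of the boundary tokens and a pass of interval merging. In both cases the construction exhibits the set that proves it optimal.

## AI USE STATEMENT

An AI system developed the arguments and wrote this paper. The proofs have not been formally verified.

## A SCORE EXCHANGES AND THE IID VERIFIER

**Proof outline.** Lemma 4 reduces optimality to finding a certificate. Lemma 5 couples a candidate to a score of prescribed law. One application of each proves Theorem 1.

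### A.1 Correction

**Lemma 4 (Certificates).** *Every score verifier is exact. If $S$ satisfies Equation (2), then the verifier is optimal, $\mathbb P(Y\notin C)=p(S)-c(S)$, and $S$ maximizes $p-c$.*

*Proof.* Token $i$ is selected and kept with probability $\min(p_i,\rho_i)$. A redraw therefore occurs with probability $\sum_i(p_i-\rho_i)_+$, and the probability of redrawing $i$ is $(p_i-\rho_i)_+$. Hence $Y\sim p$.

The event $Y\notin C$ requires a redraw of a token outside $E_1$. Its probability is thus at most the left side of Equation (2). The remaining claims follow because Equation (1) holds for every exact verifier and every set. □

### A.2 The exchange lemma

For a real function $f$ on a finite probability space, let $f^\downarrow$ be the nonincreasing step function on $[0,1)$ with the same distribution.

**Lemma 5 (Score exchange).** *Let $\mu,\nu$ be laws on finite sets, equipped with real functions $x,g$ respectively. There is a coupling $(X,J)$ of $\mu$ and $\nu$ with*

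$$\sum_i\big(\mu_ix_i-\mathbb E[g_J;X=i]\big)_+\ \le\ \Delta:=\max_{0\le u\le1}\int_0^u(x^\downarrow-g^\downarrow).\tag{10}$$

*Its number of nonzero entries is linear in the total size of the two sets. It is computed by a constant number of sorts, prefix scans, and entrywise rational operations.*

*Proof.* **Step 1: align the two laws.** Lay out $\mu$ along $[0,1)$ in nonincreasing order of $x$, and $\nu$ in nonincreasing order of $g$. Number the pieces of the common refinement from the left. Piece $s$ has length $w_s$ and a pair of labels $(i_s,j_s)$, whose values we abbreviate to $x_s,g_s$. Start with mass $w_s$ on $(i_s,j_s)$.

We say that piece $s$ needs $w_sx_s$ and receives $w_sg_s$. The cumulative surplus and shortfall are

$$A_t=\sum_{s\le t}w_s(g_s-x_s)_+,\qquad B_t=\sum_{s\le t}w_s(x_s-g_s)_+.$$

By the definition of $\Delta$, we have $B_t\le\Delta+A_t$ for every $t$.

**Step 2: match surplus to shortfall with offset $\Delta$.** Put

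$$e_{st}=\big|\,[\Delta+A_{s-1},\Delta+A_s]\cap[B_{t-1},B_t]\,\big|.$$

Suppose $e_{st}>0$. Then $s$ has a surplus and $t$ has a shortfall. Moreover $\Delta+A_{s-1}<B_t\le\Delta+A_t$, so $s\le t$. Therefore

$$g_s>x_s\ge x_t>g_t.\tag{11}$$

Let the two pieces trade their $J$-labels on mass $e_{st}/(g_s-g_t)$. This preserves both marginals and moves exactly $e_{st}$ of the received amount from $s$ to $t$.

These trades can use disjoint mass. By Equation (11), a surplus piece $s$ trades at most $\sum_te_{st}/(g_s-x_s)\le w_s$ in total. Likewise, a shortfall piece $t$ trades at most $\sum_se_{st}/(x_t-g_t)\le w_t$.

**Step 3: count what remains.** No piece gives away more than its surplus. If $z$ is the last piece, the surplus intervals cover $[\Delta,\Delta+A_z]$, and $B_z\le\Delta+A_z$. So the unmatched shortfall is at most $\Delta$. Grouping pieces by their $X$-label cannot increase the sum of positive parts, which proves Equation (10). The nonzero $e_{st}$ come from overlaying two partitions of intervals, so there are linearly many. □

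### A.3 Proof of Theorem 1

Apply Lemma 5 with $\mu=\nu=q$, $x_i=p_i/q_i$, and $g$ from Equation (4). The $g_j$ are nonincreasing because $t\mapsto t^n$ is convex. The integral in Equation (10) is therefore piecewise linear with breakpoints $1-R_j$, where its value is $\sum_{i\le j}p_i-1+R_j^n$. Hence $p(E_0)+\Delta=D_{\rm iid}$.

The pairs $(X_r,J_r)$ are independent copies of $(X,J)$. The least score equals $j$ with probability $R_{j-1}^n-R_j^n=q_jg_j$. Given all the scores, with least value $j$, the selected token has the law of $X$ given $J=j$. Thus

$$\rho_i=\sum_jq_jg_j\,\mathbb P(X=i\mid J=j)=\mathbb E[g_J;X=i].$$

Equation (10) gives $\sum_i(p_i-\rho_i)_+\le D_{\rm iid}$. Since $c(S_j)=1-R_j^n$, a maximizing $S_j$ in Equation (3) is a certificate, with $E_1=\varnothing$.

Sorting takes $O(V\log(V+1))$ operations, and the powers take $O(V\log(n+1))$. The table has $O(V)$ entries. Each score, and the redraw, takes one binary search in cumulative weights. Appendix C.4 covers bit complexity. □

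## B THE STRATIFIED VERIFIER

**Proof outline.** Lemma 6 chooses the split. Lemma 7 turns its windows into score laws. Lemma 8 bounds the shortfall within each stratum, and the sum of these bounds gives a certificate.

### B.1 Splitting the shared tokens

**Lemma 6 (Intersecting windows).** *There is a split in which every shared token has two positive rates whose windows intersect.*

*Proof.* **Step 1: order the choices.** Assign the forced rates of the unshared tokens first. If stratum $r$ contains two shared tokens, call the one with larger $a_r$-mass a *predecessor* of the other, preferring the left one in a tie. Only consecutive shared tokens are related, and each pair in at most one direction, so there is no cycle. Process every shared token after its predecessors.

**Step 2: split one token.** Let $i$ have masses $a,a'$ in strata $r,r+1$. Let $\Phi(x)$ be $a$ plus the $a_r$-mass of the tokens already given a rate at most $x$ in stratum $r$. Define $\Phi'$ in the same way from $a'$ and stratum $r+1$. For $0\le x\le d_i/a$, write $x'=(d_i-ax)/a'$. Give $i$ the rates $x,x'$, where $x$ is the least solution of

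$$x\,\Phi(x)\ \ge\ x'\,\Phi'(x'-).\tag{12}$$

As functions of $x$, the left side increases, the right side decreases, and both are right-continuous. The inequality fails at $0$ and holds at $d_i/a$. So the least solution exists and is positive.

Approaching it from below gives $x\Phi(x-)\le x'\Phi'(x')$, which also shows that $x'>0$. Together with Equation (12), this says that the intervals

$$[x\Phi(x-),\,x\Phi(x)]\quad\text{and}\quad[x'\Phi'(x'-),\,x'\Phi'(x')]\tag{13}$$

intersect.

**Step 3: account for later choices.** At most one token of stratum $r$ is processed after $i$, and its mass is at most $a$. Token $i$ itself counts toward $F_r(x)$ but not toward $F_r(x-)$. Hence

$$F_r(x-)\le(\Phi(x-)-a)+a=\Phi(x-),\qquad F_r(x)\ge\Phi(x).$$

The same holds in stratum $r+1$. The two final windows of $i$ therefore contain the respective intervals in Equation (13). □

### B.2 Merging the windows

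List the windows of all strata as $I_1,\dots,I_N$ by nonincreasing left endpoint. Put

$$P_k=\sum_{j\le k}|I_j|,\qquad G_k=\prod_{j\le k}\theta(I_j).$$

Maintain a stack of intervals, called *clusters*. At step $k$, push $I_k$. While the top two clusters intersect, replace them by their merge from Equation (9). Let $K_k$ be the top cluster at the end of the step.

The endpoints of $K_1,\dots,K_N$ cut their union into at most $2N$ *cells*. Number them $W_1,W_2,\dots$ from right to left. The *owner* of a cell is the least $k$ such that $K_k$ contains it. Let each cell $W$ *fire* independently with probability $1-\theta(W)$.

**Lemma 7 (Packing).** *There are numbers $0<\sigma_1\le\dots\le\sigma_N$, equal for intersecting windows, with the following properties.*

*(a) If $\theta(I_k)>0$, the probability that no cell owned by $k$ fires is $\theta(I_k)$.*

*(b) The first firing cell is owned by $k$ with probability $\sigma_k|I_k|$.*

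*(c) If $\ell$ is the number of indices with $\sigma_k<1$, then $\sum_k(1-\sigma_k)_+|I_k|=P_\ell-(1-G_\ell)$.*

*Proof.* **Step 1: a merge contains its parts.** Let $[\theta\beta,\beta]$ and $[\theta'\beta',\beta']$ intersect, and write their merge as $[\theta\theta'\gamma,\gamma]$. Equation (9) gives

$$\gamma-\beta=\frac{(1-\theta')(\beta'-\theta\beta)}{1-\theta\theta'}\ge0,\qquad \theta\beta-\theta\theta'\gamma=\frac{\theta(1-\theta')(\beta-\theta'\beta')}{1-\theta\theta'}\ge0.$$

So the merge contains the first interval, and by symmetry the second.

**Step 2: describe the clusters.** After each step, every cluster lies strictly to the left of those beneath it on the stack. To see this inductively, note that during step $k$ the top cluster contains the left endpoint of $I_k$. This endpoint is at most that of $I_{k-1}\subseteq K_{k-1}$. The top cluster is therefore never wholly to the right of the one beneath it, and it lies to the left when merging stops.

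Consider a cluster formed from windows $j+1,\dots,k$ at the end of a step. The clusters beneath it avoid $0$, so $G_j>0$. Its length is $P_k-P_j$ and its ratio is $G_k/G_j$. It therefore equals

$$[\,G_k/\sigma,\ G_j/\sigma\,],\qquad \sigma=\frac{G_j-G_k}{P_k-P_j}.\tag{14}$$

If the next cluster has parameter $\sigma'$, its right endpoint satisfies $G_k/\sigma'<G_k/\sigma$, so $\sigma'>\sigma$. Assign to each window the parameter of its final cluster. These numbers are nondecreasing. Intersecting windows receive the same number, because the final clusters are disjoint and contain their windows.

**Step 3: compute the probabilities.** The cells owned by $k$, together with the older clusters absorbed at step $k$, tile $K_k$. Lengths add and ratios multiply under both tiling and merging. So these cells have total length $|I_k|$. If $\theta(I_k)>0$, all earlier windows also have positive left endpoints. We can then cancel the ratios of the absorbed clusters, which proves (a).

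Let $W$ be a cell with right endpoint $\beta$ in a final cluster of the form (14). The cells of earlier clusters have ratio product $G_j$. The earlier cells in the same cluster have ratio product $\beta/(G_j/\sigma)$. Thus $W$ is the first firing cell with probability

$$G_j\cdot\frac{\beta\sigma}{G_j}\cdot\frac{|W|}{\beta}=\sigma|W|.$$

Summing over the cells of one owner proves (b).

Finally, the first $\ell$ windows form whole clusters. By Equation (14), each such cluster contributes $(P_k-P_j)-(G_j-G_k)$ to the sum in (c), and these terms telescope. □

### B.3 The shortfall within a stratum

Let $J_r$ be the least index of a firing cell owned by a window of stratum $r$, or $\infty$ if there is none. Write $\nu_r$ for its law. These scores are independent, and finite scores never tie. Define

$$g_r(j)=\mathbb P(J_{r'}>j\text{ for all }r'\ne r)\quad(j<\infty),\qquad g_r(\infty)=0.$$

This is the probability that stratum $r$ is selected when its score is $j$. Let $\Delta_r$ be the maximum in Equation (10) for the laws $a_r,\nu_r$ and the functions $x_r=(x_{ri})_i$ and $g_r$.

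**Lemma 8 (Stratum shortfall).** *We have $\Delta_r\le\sum_k(1-\sigma_k)_+|I_k|$, where the sum runs over the windows of stratum $r$.*

*Proof.* Let $\mathcal B$ be a possibly empty initial segment of these windows, carrying $a_r$-mass $u$. Then $\int_0^ux_r^\downarrow=\sum_{I_k\in\mathcal B}|I_k|$.

Let $\Omega$ be the event that a cell owned by $\mathcal B$ fires. Then $\mathbb P(\Omega)\le u$. This is trivial for $u=1$, and otherwise follows from Equation (8) and Lemma 7(a).

If the first firing cell is owned by $\mathcal B$, then $\Omega$ occurs and stratum $r$ is selected. The event $\Omega$ depends only on the cells of stratum $r$, so Lemma 7(b) gives

$$\sum_{I_k\in\mathcal B}\sigma_k|I_k|\ \le\ \mathbb E[g_r(J_r);\Omega]\ \le\ \int_0^ug_r^\downarrow.$$

The last inequality uses $g_r\ge0$ and $\mathbb P(\Omega)\le u$. Hence $\int_0^u(x_r^\downarrow-g_r^\downarrow)$ obeys the claimed bound at each such $u$.

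Between consecutive values of $u$, the integral is convex, since $x_r^\downarrow$ is constant there and $g_r^\downarrow$ is nonincreasing. After the last value, $x_r^\downarrow=0$ and the integral cannot increase. So the bound holds on all of $[0,1]$. □

### B.4 The certificate

In each stratum, use the table of Lemma 5 to draw a score given the actual candidate $X_r$. The pairs $(X_r,J_r)$ are independent and $J_r\sim\nu_r$, so

$$\rho_i=\sum_r\mathbb E[g_r(J_r);X_r=i].$$

The firing experiment served only to define and analyze the laws $\nu_r$, and the verifier does not run it. Equations (6) and (10), Lemma 8, and Lemma 7(c) now give

$$\sum_i(d_i-\rho_i)_+\ \le\ \sum_r\Delta_r\ \le\ P_\ell-(1-G_\ell).\tag{15}$$

Let $T$ be the set of tokens carried by $I_1,\dots,I_\ell$. The two windows of a shared token intersect, so they have the same $\sigma$. Thus this list contains every window of every token in $T$. Equation (6) gives $P_\ell=p(T)$, and Equation (8) gives

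$$G_\ell=\prod_r(1-a_r(T))=1-c(T).$$

Tokens in $E_0$ are never proposed. Adding $p(E_0)$ to both ends of Equation (15) therefore yields Equation (2) for $S=T\cup E_0$. This includes the case $N=0$, in which the selector always abstains. Lemma 4 proves the probability claims of Theorem 2. □

## C WORK, SPAN, AND BIT COMPLEXITY

**Proof outline.** Two parts of Appendix B were described sequentially: the split and the stack. Lemmas 9 and 10 compute their outcomes in parallel. We then count the remaining operations and bound the lengths of all numbers.

We use the following standard CREW routines on $m\ge2$ items, each with $O(m)$ storage.

| Routine | Work | Span | Source |
|---|---|---|---|
| Prefix sums, products, or maxima | $O(m)$ | $O(\log m)$ | JáJá (1992) |
| Sorting | $O(m\log m)$ | $O(\log^2m)$ | JáJá (1992) |
| Convex hull of planar points with increasing abscissas | $O(m)$ | $O(\log m)$ | Goodrich (1987); Katajainen (1993) |

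### C.1 The split in parallel

**Lemma 9.** *The split of Lemma 6 can be computed with $O(ML)$ work, $O(L^2)$ span, and $O(M)$ storage.*

*Proof.* **Step 1: solve one inequality.** Sort the forced rates in each stratum and take prefix sums of their masses. Both sides of Equation (12) are piecewise linear, with at most one breakpoint per token in each of the two strata. Given the predecessors' rates, test the breakpoints and both endpoints in parallel, using binary search. The least solution is the first successful point or the root of a linear equation just before it. Each stratum will take part in $O(1)$ such solves, for $O(ML)$ work in total.

**Step 2: express the dependence on one predecessor.** Suppose $i$ has exactly one predecessor, whose rate in their common stratum is $y$. Put $z=y$ if that stratum is $r$, and $z=(d_i-a'y)/a$ if it is $r+1$.

Whether the predecessor's mass is counted in Equation (12) depends only on whether $x\ge z$. In both cases the inequality takes a weaker form for $x\ge z$ and a stronger form for $x<z$, and neither form involves $y$. Let $x^-\le x^+$ be the least solutions of these two forms, found as in Step 1. The least solution of Equation (12) is then

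$$x=\min(x^+,\max(x^-,z)).$$

So the left rate of $i$ is an affine function of its predecessor's left rate, clamped to a known interval.

**Step 3: compose.** Represent a clamped affine map $f$ by its affine part $\varphi$ and its clamping interval $\Lambda$. Then $f_2\circ f_1$ is represented by $\varphi_2\circ\varphi_1$ and $f_2(\Lambda_1)$, so composition takes constant work.

A token with two predecessors precedes no token. Hence the predecessor links from any token with one predecessor form a chain ending at a token with none. Solve the tokens with no predecessor directly. Compose the maps along all chains by pointer doubling, in $O(L)$ rounds of $O(n)$ work. Finally, solve the tokens with two predecessors by Step 1. □

### C.2 The stack in parallel

**Lemma 10.** *All of $K_1,\dots,K_N$ can be computed with $O(ML)$ work, $O(L^2)$ span, and $O(M)$ storage.*

*Proof.* **Step 1: identify a convex hull.** Let point $k$ be $(P_k,G_k)$, for $0\le k\le N$. Suppose the top two clusters consist of the windows with indices in $(j,l]$ and $(l,k]$. Let $\sigma,\sigma'$ be their respective quotients in Equation (14).

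If $G_l>0$, that equation describes both clusters, and they intersect exactly when $\sigma'\le\sigma$. If $G_l=0$, both contain $0$, and $\sigma'=0\le\sigma$. So a merge occurs exactly when point $l$ is on or below the chord from point $j$ to point $k$.

This is the usual stack algorithm for an upper convex hull. After step $k$, the cluster boundaries are the vertices of the upper hull $H_k$ of points $0,\dots,k$. If $\pi(k)$ is the vertex before $k$ on $H_k$, then Equation (14) with $j=\pi(k)$ gives $K_k$.

**Step 2: find every $\pi(k)$.** To a range of steps $(l,l']$, attach a list consisting of the last vertex $v$ of $H_l$ that survives in $H_{l'}$ and all later vertices of $H_l$. The list for $(0,N]$ contains only point $0$. The list for $(k-1,k]$ begins with $\pi(k)$.

For $l\le k\le l'$, the hull $H_k$ agrees with $H_l$ up to $v$. From $v$ onward, it is the upper hull of the list together with points $l+1,\dots,k$. Computing this hull at the midpoint of the range and at $l'$ therefore gives the lists for both halves.

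Bisect all ranges in parallel, for $O(L)$ levels. Every listed vertex other than $v$ is removed during its range, and each point is removed at most once. The lists at one level thus have total size $O(N)$. Each level takes $O(N)$ work and storage and $O(L)$ span, and the storage can be reused. □

### C.3 Tables and online sampling

Sorts and prefix scans produce the windows, the numbers $P_k,G_k$, and the cells. The left endpoints of the $K_k$ are nonincreasing, so those far enough left to contain a given cell form a suffix. The cell's owner is the first index in this suffix whose right endpoint is large enough. A binary search and a search in a balanced tree of maxima find it in $O(L)$ operations.

For a cell $W_j$ of stratum $r$, let $\Pi_j$ be the product of the ratios of all earlier cells. Let $\Pi'_j$ be the corresponding product over the cells of stratum $r$ only. Both are positive, since only the last cell can touch $0$. Then

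$$\nu_r(j)=(1-\theta(W_j))\,\Pi'_j,\qquad g_r(j)=\Pi_j/\Pi'_j,$$

and $\nu_r(\infty)$ is the remaining mass. The inputs to Lemma 5 have total size $O(M)$ over all strata. The tables, $\rho$, and the redraw weights are therefore computed with $O(ML)$ work, $O(L^2)$ span, and $O(M)$ storage.

Online, each categorical draw descends a balanced tree of cumulative weights using $O(L)$ rational coins. We draw the $n$ scores in parallel, take their minimum, and correct. This takes $O(nL)$ work and $O(L)$ span.

### C.4 Bit complexity

Consider a formula using $+,-,\times,\div,\min,\max$, with $s$ leaves that are rationals of at most $b$ bits. Its value has $O(sb)$ bits, by induction on the formula.

The stratified construction has a constant number of stages:

1. the masses $a_{ri}$ and the forced rates;
2. the clamped maps and the rates of tokens with no predecessor;
3. the composite maps and the rates of tokens with one predecessor;
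4. the rates of tokens with two predecessors;
5. the windows and the numbers $P_k,G_k$;
6. the cluster endpoints from Equation (14);
7. the score laws, tables, and correction probabilities.

Once comparisons have fixed the relevant indices, every number in a stage is given by a formula of size polynomial in $M$ in the inputs and the numbers of earlier stages. For a composite map, the coefficients and interval endpoints have formulas of size linear in the length of its chain. Thus every number has polynomial length. The same argument applies to the IID construction, where $R_j^n$ is a product of $n$ factors. With fractions kept reduced, each arithmetic operation has polynomial bit cost.

Finally, a rational coin is sampled exactly by comparing fair bits with the binary expansion of its bias until they differ. More than $t$ bits are needed with probability at most $2^{-t}$. Online sampling therefore has polynomial expected bit cost and introduces no error. This completes the proofs of Theorems 1 and 2. □
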